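# Multi-block Parameter Calibration with Competing Losses: Exact Convergence Thresholds

Claude

*Autonomous unpublished manuscript*

Multi-block calibration fits each group of parameters in a computer model to its own loss function. The existing nonconvex convergence theorem for the multi-block calibration algorithm (M-BC) assumes that these losses do not compete. This study determines what can be achieved when they do. Suppose that each loss is bounded below, smooth in its own block, and Lipschitz in the other blocks, with Lipschitz constants collected in a matrix $\Gamma$. With exact gradients, a gradient tolerance and suitable step sizes, M-BC finds a simultaneously $\epsilon$-stationary point for every $\epsilon$ above the spectral radius of $\Gamma$, within a number of steps independent of the dimension. Below that radius, every randomized algorithm needs exponentially many queries in the worst case, even on balls where the losses have a common zero. For losses that are weighted sums of shared nonnegative Lipschitz terms, we also find the exact threshold. We characterize the weighting schemes for which the conclusion of the existing theorem holds without its non-competing assumption.

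*Key words:* Calibration, nonconvex games, oracle complexity

## 1. Introduction

Computer models contain parameters that must be estimated from field data, and different parameters are often informed by different parts of the data. Jeong et al. (2023) proposed M-BC for this situation. It assigns one loss to each block of parameters and cycles through the blocks, taking gradient steps on each loss in turn.

Their main result, Theorem 1, shows that the block gradients vanish in the limit under a *non-competing* condition: the updates of the other blocks must not increase a block's loss. They also give a variant that assumes summable decreases, and they observe that summable violations can be tolerated. These conditions concern the trajectory and generally cannot be checked in advance. They leave the competing case for future work.

We treat that case for losses that are bounded below and block-wise smooth. Gradients are exact throughout, as in their analysis. Our contributions are as follows.

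- We allow block $c$ to increase loss $b$ by $\Gamma_{bc}$ per unit of movement. M-BC then reaches every tolerance above the spectral radius $\rho(\Gamma)$, for all blocks at one point, with an explicit bound on the number of steps. The theorem of Jeong et al. is contained in the case $\Gamma=0$.
- We prove that no algorithm improves this threshold without exponentially many queries. If $\Gamma$ is nilpotent of index $d$, the optimal dimension-free complexity is $\Theta(\epsilon^{-(d+1)})$, and M-BC attains it.
- For weighted sums of shared nonnegative Lipschitz terms, we determine the exact worst-case accuracy. It is zero precisely when the weights satisfy a cycle condition.
- In the same setting, we determine exactly when the limit in their theorem holds for all instances. For weights that satisfy the cycle condition, we also find the sharp rate with a fixed number of inner iterations.

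Sections 2 and 3 describe applications and earlier work. Section 4 formulates the problem, and Section 5 states the results. Section 6 gives examples, and Section 7 concludes. All proofs are in the supplement after the references.

## 2. Applications

### 2.1. Motivating Application: Building Energy Model

Jeong et al. (2023) calibrate global, cooling-season and heating-season parameters on overlapping parts of a year of data. Because a building stores heat, a seasonal parameter can also affect outputs outside its season. Its own loss ignores this effect, while the global loss records it. Our results bound the resulting limit on accuracy.

### 2.2. Other Applications

Competition also arises when blocks give different weights to the same observations. Another source is modular calibration, in which an upstream parameter affects downstream outputs but is deliberately not fitted to them (Liu et al. 2009).

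## 3. Literature Review

### 3.1. Convergence Studies

Block coordinate descent is well understood for a single objective (Beck and Tetruashvili 2013, Cai et al. 2023). With several losses, M-BC is gradient play in a game. The descent argument extends to weighted potential games (Monderer and Shapley 1996), and other guarantees use conditions such as Polyak–Łojasiewicz inequalities (Chao and Etesami 2026).

The closest results concern near-potential games. Candogan et al. (2013), Anagnostides et al. (2022) and Rokade et al. (2025) obtain approximate equilibria whose accuracy depends on the distance to a potential game. Our upper bounds use their idea that sufficiently profitable moves improve an approximate potential. What we add, to our knowledge for the first time, is a measure of competition for which the resulting accuracy is optimal among all algorithms, including the constant.

### 3.2. Other Related Studies

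Ordered families of weighted potentials characterize the cost-sharing rules that guarantee pure equilibria (Chen et al. 2010, Gopalakrishnan et al. 2014). Bayer et al. (2022) give rescaling and spectral conditions for best responses in public goods games. Theorem 4(a) is an analogue for smooth losses. Its cycle condition has the form of Kolmogorov's reversibility criterion (Kelly 1979).

Exponential query bounds are known for fixed points (Hirsch et al. 1989, Rubinstein 2016) and for min-max stationarity (Bernasconi et al. 2026). We combine fixed-point hardness with the device of players who imitate one another, as in Babichenko (2016), to obtain hardness all the way up to $\rho(\Gamma)$. Our polynomial lower bound builds on Carmon et al. (2020).

## 4. Problem Formulation

### 4.1. Multi-block Calibration with General Losses

Let $\theta=(\theta_1,\dots,\theta_B)\in\Theta=\prod_b\Theta_b$, where each $\Theta_b\subseteq\mathbb R^{p_b}$ is nonempty, closed and convex. Block $b$ has loss $F_b$, whose gradient in $\theta_b$ is $\nabla_bF_b$. Norms are Euclidean, and vector inequalities are componentwise.

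**Assumption 1.** *Each $F_b$ is continuously differentiable and has a finite infimum $F_b^{\inf}$ on $\Theta$. With the other blocks fixed, $\nabla_bF_b$ is $L_b$-Lipschitz in $\theta_b$, where $L_b>0$.*

This is the assumption of Jeong et al. (2023), except that stationary points need not exist. Fix step sizes $\alpha_b\in(0,1/L_b]$. With $\Pi_b$ the projection onto $\Theta_b$, define
$$g_b(\theta)=\frac{\theta_b-\Pi_b(\theta_b-\alpha_b\nabla_bF_b(\theta))}{\alpha_b},\qquad \sigma=1-\tfrac12\max_b\alpha_bL_b .$$
Without constraints, $g_b=\nabla_bF_b$. A point is *$\epsilon$-stationary* if $\|g_b(\theta)\|\le\epsilon$ for all $b$.

Throughout, $\Gamma$ is a nonnegative $B\times B$ matrix with zero diagonal. The class $\mathcal F(\Gamma,L)$ consists of the problems that satisfy Assumption 1 and in which $F_b$ is $\Gamma_{bc}$-Lipschitz in $\theta_c$ for all $c\ne b$.

### 4.2. Multi-block Calibration with Shared Data

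Calibration losses have the more specific form
$$F_b(\theta)=\sum_{j=1}^Jw_{bj}f_j(\theta),\qquad w_{bj}\ge0,\quad f_j\ge0. \tag{1}$$
In Jeong et al. (2023), $f_j$ is a squared residual. The weight $w_{bj}$ is $1/n_b$ on a set $\mathcal I_b$ of $n_b$ observations and zero elsewhere.

A *design* is a pair of nonnegative matrices $W=(w_{bj})$ and $G=(G_{bj})$. An *instance* of it is a problem (1) that satisfies Assumption 1, with each $f_j$ continuously differentiable and $G_{bj}$-Lipschitz in $\theta_b$. Up to an additive constant, any such term is the square of the residual $\sqrt{1+f_j}$. The *competition index* of the design is
$$\kappa=\inf_{\lambda>0,\ \mu\ge0}\ \max_b\ \frac1{\lambda_b}\sum_jG_{bj}\,|\mu_j-\lambda_bw_{bj}|, \tag{2}$$
where $\lambda\in\mathbb R^B$ and $\mu\in\mathbb R^J$. It can be computed by bisection and linear programming.

A design also defines a directed graph on the blocks and terms. There is an arc $b\to j$ if $G_{bj}>0$, and an arc $j\to b$ if $G_{bj}w_{bj}>0$. We assume that every node is incident with an arc of the second kind. Other blocks never move and other terms affect no update, so they can be deleted.

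The design is *balanced* if every simple directed cycle $b_1\to j_1\to b_2\to\dots\to j_m\to b_{m+1}=b_1$ satisfies
$$\prod_{i=1}^mw_{b_ij_i}=\prod_{i=1}^mw_{b_{i+1}j_i}. \tag{3}$$
Its *depth* is the largest number of strongly connected components met by a directed path.

## 5. Parameter Estimation and Convergence Properties under Competition

### 5.1. Multi-block Calibration Algorithm

We use M-BC with a gradient tolerance $\epsilon\ge0$ and at most $M_b\ge1$ inner steps for block $b$.

**Algorithm 1: M-BC($\epsilon$)**

1. Start from $\theta=\theta^0\in\Theta$.
2. For $b=1,\dots,B$: while $\|g_b(\theta)\|>\epsilon$, and at most $M_b$ times, set $\theta_b\leftarrow\theta_b-\alpha_bg_b(\theta)$.
3. If no block moved in line 2, stop. Otherwise repeat line 2.

If the algorithm stops, all its last tests were made at one point, so that point is $\epsilon$-stationary. Jeong et al. (2023) use a tolerance in their implementation, while their theorem concerns M-BC(0).

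Let $\theta^k$ be the iterate after $k$ outer iterations, held constant after stopping. Write $\theta_{-b}^{k+1}=(\theta_1^{k+1},\dots,\theta_{b-1}^{k+1},\theta_{b+1}^k,\dots,\theta_B^k)$. Let $N_b$ be the number of steps of block $b$ in the first $K$ outer iterations. Summing over these steps, set
$$S_b=\sum\alpha_b\|g_b\|,\qquad E_b=\sum\alpha_b\|g_b\|^2,\qquad a_b=\alpha_bM_b,\qquad r_b(K)=\sqrt{\frac{E_b}{a_bK}}.$$
Thus $S_b$ is a path length, and for M-BC(0), $r_b(K)$ is the root mean square of $\|g_b\|$.

### 5.2. Convergence Analysis

The change in $F_b$ caused by the other blocks during one outer iteration is
$$h_b^k=\big[F_b(\theta_b^k;\theta_{-b}^{k+1})-F_b(\theta^k)\big]+\big[F_b(\theta^{k+1})-F_b(\theta_b^{k+1};\theta_{-b}^{k+1})\big].$$
Theorem 1 of Jeong et al. (2023) assumes that both brackets are always nonpositive. For unconstrained M-BC(0), it concludes that
$$\lim_{k\to\infty}\|g_b(\theta_b^k;\theta_{-b}^{k+1})\|=0\quad\text{for all }b. \tag{4}$$
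We use a weaker hypothesis.

**Assumption 2.** *There are numbers $\delta_b^k\ge0$ such that, for all $b$ and $k$,*
$$h_b^k\le\sum_{c}\Gamma_{bc}\|\theta_c^{k+1}-\theta_c^k\|+\delta_b^k .$$

It holds with $\delta_b^k=0$ for every problem in $\mathcal F(\Gamma,L)$. In particular, it holds for some $\Gamma$ whenever $\Theta$ is compact. Put
$$\Delta_b(K)=F_b(\theta^0)-F_b^{\inf}+\sum_{k<K}\delta_b^k,\qquad \Delta_b=\Delta_b(\infty).$$
We begin with the standard estimate for one step.

**Lemma 1 (Descent lemma).** *Under Assumption 1, a step of block $b$ from $\theta$ decreases $F_b$ by at least $\sigma\alpha_b\|g_b(\theta)\|^2$.*

**Theorem 1 (General nonconvex case with competition).** *Suppose Assumptions 1 and 2 hold.*

*(a) If all $\Delta_b$ are finite and $\sigma\epsilon>\rho(\Gamma)$, then M-BC($\epsilon$) stops at an $\epsilon$-stationary point, with*
$$N_b\le\frac{[(\sigma\epsilon I-\Gamma)^{-1}\Delta]_b}{\alpha_b\epsilon}. \tag{5}$$

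*(b) For M-BC(0) and every $K\ge1$,*
$$\max_br_b(K)\le\max_b\frac{(\Gamma a)_b}{\sigma a_b}+\max_b\sqrt{\frac{\Delta_b(K)}{\sigma a_bK}}.$$

*(c) For M-BC(0), if all $\Delta_b$ are finite and $\Gamma^d=0$, then $r_b(K)=O(K^{-1/2^d})$. If moreover $\Gamma=0$, then (4) holds.*

Any $\epsilon>\rho(\Gamma)$ meets the condition in (a) when $\alpha_b=(1-\rho(\Gamma)/\epsilon)/L_b$. Part (c) contains the theorem of Jeong et al. They also conjectured convergence to a neighborhood under violations of constant size. Part (b) with $\Gamma=0$ gives such a statement for the mean square gradient.

We next show that these guarantees are sharp. A *query* returns the values and gradients of all losses at one point. A possibly randomized algorithm *solves* a class if, on every member, it queries an $\epsilon$-stationary point with probability at least $1/2$.

**Theorem 2 (Optimality among all algorithms).** *Fix $\Gamma$ and $L$.*

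*(a) Let $0<\epsilon<\rho(\Gamma)$. There are radii $R_b$, independent of $p$, such that for all large $p$, solving $\mathcal F(\Gamma,L)$ on the balls $\Theta_b=\{\theta_b\in\mathbb R^p:\|\theta_b\|\le R_b\}$ requires more than $e^{p/10^5}$ queries. This holds even if each $F_b$ is convex in $\theta_b$, takes values in $[0,2\rho(\Gamma)R_b]$, and all losses vanish at a common point.*

*(b) Let all $\Delta_b>0$, $3\epsilon>\rho(\Gamma)$, and $\epsilon^2\le\min_bL_b\Delta_b/200$. Consider the unconstrained problems in $\mathcal F(\Gamma,L)$, of arbitrary dimension, with $F_b(0)-F_b^{\inf}\le\Delta_b$. Solving them requires at least*
$$\frac{c_1}{\epsilon}\max_bL_b\,[(3\epsilon I-\Gamma)^{-1}\Delta]_b$$
*queries, where $c_1>0$ is an absolute constant.*

The worst-case complexity therefore changes from dimension-free to exponential exactly at $\rho(\Gamma)$. M-BC($\epsilon$) makes at most $(B+1)\sum_bN_b+B$ queries, so expanding the two inverses in powers of $\Gamma$ gives the following.

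**Corollary 1.** *Fix $L$, $\Delta>0$, and $\Gamma$ with $\Gamma^d=0\ne\Gamma^{d-1}$. As $\epsilon\to0$, the optimal query complexity of the class in Theorem 2(b) is $\Theta(\epsilon^{-(d+1)})$. M-BC($\epsilon$) with $\alpha_b=1/L_b$ attains it.*

### 5.3. Convergence with Shared Data

The matrix $\Gamma$ ignores cancellation between losses that share terms. The index $\kappa$ accounts for it exactly. Here a query returns the values and gradients of all the terms $f_j$.

**Theorem 3 (Exact threshold of a design).** *Fix a design and constants $L_b>0$.*

*(a) If $\sigma\epsilon>\kappa$, then M-BC($\epsilon$) stops on every instance. If $(\lambda,\mu)$ gives the value $\kappa'<\sigma\epsilon$ in (2), then*
$$\sum_b\lambda_b\alpha_bN_b\le\frac{\sum_j\mu_jf_j(\theta^0)}{\epsilon(\sigma\epsilon-\kappa')}.$$

*(b) Some unconstrained instance with scalar blocks and convex terms has $\max_b|\nabla_bF_b(\theta)|\ge\kappa$ at every $\theta$.*

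*(c) Let $0<\epsilon<\kappa$. For large $p$, solving the unconstrained instances with blocks of dimension $p+1$ requires at least $e^{p/100}/(2B)$ queries. This holds even if all terms vanish at a common point whose norm is bounded independently of $p$.*

Since small steps bring $\sigma$ arbitrarily close to 1, parts (a) and (b) show that, over unconstrained instances,
$$\sup_{\text{instances}}\ \inf_\theta\ \max_b\|\nabla_bF_b(\theta)\|=\kappa .$$
The last theorem identifies the designs that need no non-competing condition.

**Theorem 4 (Designs with exact convergence).** *Fix a design and the constants $L_b,\alpha_b,M_b$.*

*(a) We have $\kappa=0$ if and only if the design is balanced. In that case M-BC($\epsilon$) stops on every instance for every $\epsilon>0$.*

*(b) Let the design be balanced of depth $d$. On every instance, M-BC($\epsilon$) takes $O(\epsilon^{-(d+1)})$ steps as $\epsilon\to0$, and M-BC(0) satisfies $r_b(K)=O(K^{-1/2^d})$. The latter rate is sharp: there is $\beta>0$ such that, for each $K$, some unconstrained instance with all $f_j(\theta^0)\le2$ has a block gradient of norm $\beta K^{-1/2^d}$ throughout the first $K$ outer iterations.*

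*(c) M-BC(0) satisfies (4) on every instance and from every starting point if and only if the design is balanced of depth one.*

*Termination in (a) and sufficiency in (c) remain valid without the Lipschitz bounds on the terms, provided $f_j$ is independent of $\theta_b$ whenever $G_{bj}=0$.*

The tolerance test thus changes the order of the complexity. Without it, M-BC can need on the order of $\epsilon^{-2^d}$ outer iterations. With it, the exponent falls to $d+1$. Taking $W=I$, $G_{bb}=1$ and $G_{cb}=\Gamma_{bc}$ for $c\ne b$ also shows that the rate in Theorem 1(c) is sharp when $\Gamma^{d-1}\neq0$.

## 6. Examples

**Example I (seasonal data).** For the weights of Jeong et al. (2023), the choice $\lambda_b=n_b$, $\mu_j=1$ gives
$$\kappa\le\max_b\frac1{n_b}\sum_{j\notin\mathcal I_b}G_{bj}.$$
If no parameter acts outside its own data block, (4) follows from Assumption 1 alone. In this special case M-BC is ordinary block coordinate descent on $\sum_jf_j$. If a seasonal parameter acts both inside and outside its season, and a global block acts on and uses all observations, then a four-node cycle violates (3). Hence $\kappa>0$.

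**Example II (unequal weights).** Let $F_1=f_1+wf_2$ and $F_2=wf_1+f_2$, with $0\le w\le1$ and all $G_{bj}=1$. Taking $\lambda=\mu=(1,1)$ gives $\kappa\le1-w$. By the triangle inequality, the two sums in (2) add up to at least $(\lambda_1+\lambda_2)(1-w)$. Hence $\kappa=1-w$.

## 7. Conclusion

Under block-wise smoothness and Lipschitz coupling, competing losses have an exact accuracy threshold, and M-BC reaches every tolerance above it. The threshold is $\rho(\Gamma)$ for general losses and $\kappa$ for shared data.

These results concern stationarity and do not assert convergence of the parameter sequence. The hard instances for $\kappa$ are unconstrained, and we do not know whether $\kappa$ remains exact on bounded parameter sets, as $\rho(\Gamma)$ does. Finite-difference errors also remain to be studied.

## Supplementary Document

For $w>0$, let $\psi_w(u)=\int_0^u\min(1,\xi_+/w)\,d\xi$. This function is convex, and its derivative is $(1/w)$-Lipschitz, lies in $[0,1]$, and equals 1 for $u\ge w$. Also $\max(0,u-w/2)\le\psi_w(u)\le u_+$.

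We use the spherical cap bound (Ball 1997, Lemma 2.2). If $v$ is uniform on the unit sphere of $\mathbb R^p$, $x$ is a unit vector and $0\le t<1$, then $\Pr(\langle x,v\rangle\ge t)\le e^{-pt^2/2}$.

### S1. Proofs for Lemma 1 and Theorem 1

The projection inequality gives $\langle\nabla_bF_b,g_b\rangle\ge\|g_b\|^2$. By block-wise smoothness, a step therefore changes $F_b$ by at most $-\alpha_b\|g_b\|^2+L_b\alpha_b^2\|g_b\|^2/2$. This proves Lemma 1.

The difference $F_b(\theta^{k+1})-F_b(\theta^k)$ is $h_b^k$ plus the change due to the steps of block $b$. Summing over $k<K$ gives
$$\sigma E_b\le\Delta_b(K)+\sum_c\Gamma_{bc}S_c. \tag{S1}$$

**(a)** Every step has $\|g_b\|>\epsilon$, so $E_b\ge\epsilon S_b$ and $S_b\ge\alpha_b\epsilon N_b$. Hence $(\sigma\epsilon I-\Gamma)S\le\Delta$. The inverse $\sum_{m\ge0}\Gamma^m/(\sigma\epsilon)^{m+1}$ is entrywise nonnegative, so (5) holds for every $K$. The number of steps is finite, and the algorithm stops.

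**(b)** Cauchy–Schwarz gives $S_c\le a_cKr_c$. Therefore
$$\sigma a_br_b^2\le\Delta_b(K)/K+\sum_c\Gamma_{bc}a_cr_c. \tag{S2}$$
Apply this to the largest $r_b$, and use that $r^2\le u+vr$ implies $r\le v+\sqrt u$ for $u,v\ge0$.

**(c)** Since $\Gamma^d=0$, the blocks can be assigned levels in $\{1,\dots,d\}$ so that $\Gamma_{bc}>0$ only if $c$ has a lower level than $b$. Induction in (S2) gives $r_b=O(K^{-1/2^\ell})$ at level $\ell$. If $\Gamma=0$, then (S1) bounds $E_b$ uniformly in $K$, which implies (4). ∎

### S2. A Fixed-Point Lemma

The following lemma is known in substance (Hirsch et al. 1989, Rubinstein 2016). We prove the smooth version that we need, using a map in the style of Lin and Sternfeld (1985).

**Lemma 2.** *Let $\tau=10^{-3}$. There is an absolute constant $\Lambda\ge1$ and, for each $p$, a random smooth $\Lambda$-Lipschitz map $T$ from $\mathbb R^p$ to its unit ball with the following property. An algorithm making at most $e^{p/10^5}$ queries to $T$ and its Jacobian queries a point with $\|T(x)-x\|<\tau/2$ with probability $o(1)$ as $p\to\infty$, uniformly over algorithms.*

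*Proof.* Let $Q=\lfloor e^{p/10^5}\rfloor$ and $N=2Q$. Draw independent uniform unit vectors $v_1,\dots,v_N$. With probability $1-o(1)$, all $|\langle v_i,v_j\rangle|\le0.01$ for $i\ne j$. If this fails, set $T=0$. Otherwise, a linear combination of at most four of these vectors has norm at least $0.97$ times its largest absolute coefficient.

*The curve.* Let $v_0=0$, and let $\gamma$ be piecewise linear with $\gamma(i)=v_i$ and constant outside $[0,N]$. For $0\le t<t'\le N$,
$$\tfrac15\min(1,t'-t)\le\|\gamma(t')-\gamma(t)\|\le2(t'-t). \tag{S3}$$
For the lower bound, $[t,t']$ meets some $[i-1,i]$ in length at least $\frac12\min(1,t'-t)$. The total weight on $v_i,v_{i+1},\dots$ increases by that length. At most two weights increase, so one of these weights increases by at least $\frac14\min(1,t'-t)$.

Let $D(x)$ be the distance from $x$ to the curve. For $D(x)\le3\tau$, define
$$k(x,t)=(4\tau-\|x-\gamma(t)\|)_+,\qquad s(x)=\frac{\int_0^Nt\,k(x,t)\,dt}{\int_0^Nk(x,t)\,dt}.$$
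The denominator is at least $\tau^2/8$, because $k\ge\tau/2$ within $\tau/4$ of a nearest parameter. Take two such points with $\|x-x'\|\le\tau$. By (S3), the supports in $[0,N]$ of their two kernels lie in one interval of length $45\tau$. Hence
$$|s(x')-s(x)|=\frac{\left|\int(t-s(x))(k(x',t)-k(x,t))\,dt\right|}{\int k(x',t)\,dt}\le8\cdot45^2\|x-x'\|,$$
and $\|\gamma(s(x))-x\|\le93\tau<0.1$.

*The map.* Let $\phi$ equal 1 on $[0,\tau]$, equal $-2$ on $[2\tau,\infty)$, and be linear in between. Let $\chi$ equal 1 on $[0,2\tau]$, equal 0 on $[3\tau,\infty)$, and be linear in between. Set
$$T_0(x)=\chi(D(x))\,\gamma\big(s(x)+\phi(D(x))\big),$$
with $T_0=0$ where $D\ge3\tau$. This map is $\Lambda$-Lipschitz for pairs within distance $\tau$, with $\Lambda$ absolute, and hence globally. We have $\|T_0(x)-x\|\ge\tau$ in each of the following cases.

- If $\tau\le D\le2\tau$, or $D\ge3\tau$, or $2\tau\le D\le3\tau$ with $s\le2$, then $T_0(x)$ lies on the curve. The displacement is at least $D$.
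- If $2\tau\le D\le3\tau$ and $s>2$, then $\gamma(s)$ and $\gamma(s-2)$ involve disjoint sets of vertices. The displacement is at least $0.485-0.1$.
- If $D\le\tau$ and $s\le N-1$, the displacement is at least $0.2-0.1$ by (S3).

Let $T$ be the convolution of $T_0$ with a fixed smooth probability density supported in the ball of radius $\tau/(2\Lambda)$. Then $\|T-T_0\|\le\tau/2$. Thus $\|T(x)-x\|<\tau/2$ forces $x$ to lie within $0.1$ of $\gamma([N-1,N])$.

*The queries.* Let $T^{(m)}$ be the map built in the same way from $v_1,\dots,v_m$ alone. If the vectors are nearly orthogonal and $x$ is farther than $0.1$ from $\gamma([m-1,N])$, the formulas give $T=T^{(m)}$ near $x$.

Run the algorithm with its $q$th query $x_q$ answered by $T^{(2q)}$. Then $x_q$ is independent of all $v_i$ with $i\ge2q-1$. If $x_q$ is within $0.1$ of $\gamma([2q-1,N])$, then $\|x_q\|\le1.1$ and $\langle x_q,v_i\rangle\ge0.39$ for one such $i$. The probability that this happens for some $q$ is at most $QNe^{-p/18}=o(1)$. Outside the two exceptional events, this run coincides with the run on $T$, and no query comes within $0.1$ of the last segment. ∎

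### S3. Proof for Theorem 2

**(a)** Write $\rho=\rho(\Gamma)$. Restrict to an irreducible principal submatrix with spectral radius $\rho$, and give the other blocks zero losses and unit radii. Label one remaining block 1.

Let $u>0$ be a Perron vector. The matrix $A_{bc}=\Gamma_{bc}u_c/(\rho u_b)$ is stochastic and irreducible, with stationary distribution $\pi>0$. Choose $\beta\in(0,1)$ so that $\epsilon'=\rho/(1+\beta\Lambda)>\epsilon$. For $R>0$, set
$$R_b=Ru_b,\qquad t_b=\theta_b/R_b,\qquad \bar t_b=\sum_cA_{bc}t_c .$$
Let $z_1=(1-\beta)\bar t_1+\beta T(\bar t_1)$, and let $z_b=\bar t_b$ for $b\ne1$. On $\Theta$, each $z_b$ lies in the unit ball and is independent of $\theta_b$. Define
$$F_b(\theta)=\int_0^{\|\theta_b-R_bz_b\|}\min(L_b\xi,\epsilon')\,d\xi .$$

This Huber loss is continuously differentiable, and it is convex and $L_b$-smooth in $\theta_b$. It takes values in $[0,2\rho R_b]$. Its Lipschitz constant in $\theta_c$, for $c\neq b$, is at most $\epsilon'R_b(1+\beta\Lambda)A_{bc}/R_c=\Gamma_{bc}$. All losses vanish when every $t_b$ equals the same fixed point of $T$, which exists by Brouwer's theorem.

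Since $\alpha_b\le1/L_b$, a gradient step ends on the segment from $\theta_b$ to $R_bz_b$. Hence $g_b=\nabla_bF_b$. As $\epsilon<\epsilon'$, an $\epsilon$-stationary point satisfies $\|t_b-z_b\|\le\epsilon/(L_bR_b)$. Using $\sum_b\pi_b(t_b-\bar t_b)=0$, we get
$$\pi_1\beta\,\|T(\bar t_1)-\bar t_1\|=\Big\|\sum_b\pi_b(t_b-z_b)\Big\|\le\frac{\epsilon}{R\min_bL_bu_b}.$$
For $R$ large, independently of $p$, this gives $\|T(\bar t_1)-\bar t_1\|<\tau/2$. A query to the losses needs only one query to $T$, at $\bar t_1$. Lemma 2 and averaging over $T$ complete the proof.

**(b)** We use the first-order case of Carmon et al. (2020, Theorem 2). Consider smooth functions $\varphi$ of arbitrary dimension with $L'$-Lipschitz gradient, $\varphi(0)=0$ and $\varphi\ge-D$. A randomized algorithm that finds $\|\nabla\varphi\|\le\epsilon$ with probability at least $1/2$ on all of them needs at least $c_0L'D/\epsilon^2$ queries, where $c_0>0$ is absolute.

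Let $Y=(3\epsilon I-\Gamma)^{-1}\Delta\ge\Delta/(3\epsilon)$, and label the blocks so that $L_1Y_1$ is largest. Take $L'=L_1/10$ and $D=\epsilon Y_1/10\ge\Delta_1/30$. Let $\theta_1=(t_1,z)$ and $\theta_b=t_b$ for $b\ne1$, with all $t_b$ scalar. Define $q=\psi_D(\epsilon t_1)+\varphi(z)$ and
$$F_b=\psi_{\Delta_b/4}\Big(\frac{\Delta_b}2+\sum_c\Gamma_{bc}t_c-3\epsilon t_b\Big)+\mathbf 1_{\{b=1\}}\,\psi_D(q).$$

These losses are nonnegative, satisfy $F_b(0)\le\Delta_b$, and have the required Lipschitz constants in the other blocks. The first term is $36\epsilon^2/\Delta_b$-smooth in $t_b$.

For the second term, $\psi_D'(q)$ is locally constant where $q>D$. Where $q\le D$, we have $\varphi\le D$, so $\|\nabla\varphi\|^2\le2L'(\varphi+D)\le4L'D$. The pointwise Lipschitz constant of $\psi_D'(q)\nabla q$ is therefore everywhere at most
$$L'+\frac{\epsilon^2}D+\frac{\epsilon^2+4L'D}{D}\le\frac{L_1}2+\frac{60\epsilon^2}{\Delta_1}.$$
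Since $\epsilon^2\le L_b\Delta_b/200$, Assumption 1 holds.

At an $\epsilon$-stationary point, the argument of each first term is below $\Delta_b/4$, since otherwise $\partial F_b/\partial t_b\le-2\epsilon$. Hence $(3\epsilon I-\Gamma)t\ge\Delta/4$, and so $t\ge Y/4$. Then $\epsilon t_1\ge2.5D$, which gives $q\ge D$ and $\nabla_zF_1=\nabla\varphi(z)$. Thus $\|\nabla\varphi(z)\|\le\epsilon$. Each query to the losses uses one query to $\varphi$, and the claim follows with $c_1=c_0/100$. ∎

### S4. Proof for Theorem 3

**(a)** Let $H=\sum_j\mu_jf_j\ge0$. For each $b$,
$$H=\lambda_bF_b+\sum_j(\mu_j-\lambda_bw_{bj})f_j .$$
By Lemma 1, a step of block $b$ decreases $H$ by at least
$$\lambda_b\alpha_b\|g_b\|(\sigma\|g_b\|-\kappa')\ge\lambda_b\alpha_b\epsilon(\sigma\epsilon-\kappa').$$
Summing over all steps gives the bound.

**(b)** Let $(s,P)$ range over the polytope given by $s\ge0$, $\sum_bs_b=1$ and $|P_{bj}|\le G_{bj}s_b$. Let $(\lambda,\mu)$ range over the unit simplex of $\mathbb R^{B+J}$. Consider the bilinear function
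$$\Phi=\sum_{b,j}P_{bj}(\lambda_bw_{bj}-\mu_j)-\kappa\sum_b\lambda_bs_b .$$
Its maximum over $(s,P)$ is $\max_b\big(\sum_jG_{bj}|\mu_j-\lambda_bw_{bj}|-\kappa\lambda_b\big)$. This is nonnegative by (2) if $\lambda>0$, and trivially if some $\lambda_b=0$. By the minimax theorem, one pair $(s,P)$ makes $\Phi\ge0$ on the whole simplex. Evaluating at its vertices gives
$$\sum_jw_{bj}P_{bj}\ge\kappa s_b,\qquad \sum_bP_{bj}\le0. \tag{S4}$$

Only blocks with $s_b>0$ enter the construction, since the other rows of $P$ vanish. Put $t_b=\theta_b/(Rs_b)$, and write $P=P^+-P^-$ for the positive and negative parts. If column $j$ of $P^+$ is zero, set $f_j=0$. Otherwise $Z_j=\sum_cP_{cj}^-\ge\sum_cP_{cj}^+>0$, and we set
$$\bar t_j=\frac1{Z_j}\sum_cP_{cj}^-t_c,\qquad f_j=R\sum_bP_{bj}^+\,\psi_1(1+\bar t_j-t_b). \tag{S5}$$
These terms are convex and nonnegative. The derivative $\partial f_j/\partial\theta_b$ lies between $0$ and $-P_{bj}/s_b$, so the bounds $G_{bj}$ hold. The gradients are globally Lipschitz with constants $O(1/R)$, so Assumption 1 holds for large $R$.

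At any point, choose $b$ with the smallest $t_b$. If $P_{bj}>0$, then $\bar t_j\ge t_b$ and $\partial f_j/\partial\theta_b=-P_{bj}/s_b$. If $P_{bj}\le0$, that derivative is at most $-P_{bj}/s_b$. Now (S4) gives $\nabla_bF_b\le-\kappa$.

**(c)** By the cap bound, for large $p$ there are $N=\lceil e^{p/100}\rceil$ unit vectors in $\mathbb R^p$ at mutual distances greater than 1. For each such $v$, let
$$\zeta_v(z)=(1-4\|z/R'-v\|^2)_+^2 .$$
These functions have disjoint supports. Their gradients have norm $O(1/R')$ and Lipschitz constant $O(1/R'^2)$, independently of $p$.

Append coordinates $z_b\in\mathbb R^p$ to each block. In the summand for $b$ in (S5), replace the offset 1 by $1-\zeta_v(z_b)$. Multiply all terms by a fixed $\nu\in(\epsilon/\kappa,1)$. Then $f_j$ depends on $z_b$ only if $G_{bj}>0$, and its gradient in $z_b$ is $O(R/R')$. Taking $R$ and $R'/R$ large, independently of $p$, gives an instance. All terms vanish when every $t_b=0$ and every $z_b=R'v$.

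If no $z_b$ lies in the support of $\zeta_v$, the point is not $\epsilon$-stationary, by (b). The answer to such a query is the same as with $\zeta_v$ replaced by zero. Each query meets at most $B$ supports. For uniformly random $v$, an algorithm with $Q$ queries therefore succeeds with probability at most $BQ/N$. ∎

### S5. Proof for Theorem 4

**Structure of balanced designs.** Every arc inside a strongly connected component lies on a simple directed cycle. The right side of (3) is positive, so the left side is too. Thus all arcs inside components are two-way. The arcs between components are exactly the one-way arcs $b\to j$, which have $w_{bj}=0$.

In each component, fix one $\lambda_b=1$ and propagate the equation $\mu_j=\lambda_bw_{bj}$ along a spanning tree. Applying (3) to the cycle closed by any other edge shows that the equation holds on that edge too. All $\lambda_b$ and $\mu_j$ are positive.

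The *level* of a component $C$ is the largest number of components on a path ending in it. Put $H_C=\sum_{j\in C}\mu_jf_j$. A step of $b\in C$ changes $H_C$ by exactly $\lambda_b$ times the change in $F_b$. A block outside $C$ can change $H_C$ only if its level is lower.

**(a)** Suppose the design is balanced. Multiply $(\lambda,\mu)$ by $\xi^\ell$ on components of level $\ell$. Only one-way arcs then contribute to (2), and they contribute $O(\xi)$. Letting $\xi\to0$ gives $\kappa=0$.

Conversely, if $\kappa=0$, there is a sequence along which $\mu_j/\lambda_b\to w_{bj}$ whenever $G_{bj}>0$. On a cycle, the identity $\prod_i(\mu_{j_i}/\lambda_{b_i})=\prod_i(\mu_{j_i}/\lambda_{b_{i+1}})$ gives (3) in the limit.

For termination, use induction on the level. Once all blocks of lower level have made their last steps, $H_C$ changes only through steps of blocks $b\in C$. Each such step decreases it by at least $\lambda_b\sigma\alpha_b\epsilon^2$. Since $H_C\ge0$, there are finitely many. No Lipschitz bound on the terms was used.

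**(b), upper bounds.** Summing the changes of $H_C$ gives, for $b\in C$,
$$\sigma\lambda_bE_b\le H_C(\theta^0)+\sum_{c\notin C}\Big(\sum_{j\in C}\mu_jG_{cj}\Big)S_c. \tag{S6}$$
After division by $\lambda_b$, this has the form (S1) with a matrix whose $d$th power is zero. Both upper bounds follow as in Section S1.

**(b), lower bound.** There is a simple path $j_1\to b_1\to\dots\to j_m\to b_m$ with $d-1$ one-way arcs. For $d=1$, take any arc from a term to a block. Otherwise, trim a simple path through $d$ components so that it begins and ends with one-way arcs, and add a two-way arc at each end.

Let $\ell_i$ be one plus the number of one-way arcs before $b_i$. Set
$$u_i=w_{b_ij_i}>0,\qquad v_i=w_{b_ij_{i+1}}\ (i<m),\qquad v_m=0,\qquad y_i=\beta K^{-1/2^{\ell_i}}.$$
With $q_{m+1}=0$, define $q_m,\dots,q_1$ by $u_iq_i-v_iq_{i+1}=a_{b_i}y_i^2$. Since $v_i>0$ implies $y_{i+1}=y_i$, we have $0<q_i\le C_0y_i^2$, with $C_0$ independent of $\beta$ and $K$.

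Use scalar blocks starting at zero. Put $t_0=0$ and $t_i=\theta_{b_i}/(a_{b_i}y_i)$, and let
$$f_{j_i}=\psi_1\big(2+q_i(t_{i-1}-t_i)\big),$$
with all other terms zero. Because $y_i\le\beta$ and $y_i^2\le\beta y_{i-1}$, the coefficients of the parameters inside $\psi_1$ are $O(\beta)$ uniformly in $K$. For small $\beta$, this is therefore an instance with the prescribed $L_b$, and it has $q_i\le1$ and $Kq_1\le1$.

While all arguments of $\psi_1$ are at least 1,
$$\nabla_{b_i}F_{b_i}=\frac{-u_iq_i+v_iq_{i+1}}{a_{b_i}y_i}=-y_i .$$
Each outer iteration then increases every $t_i$, $i\ge1$, by exactly 1. During the first $K$ outer iterations we have $t_1\le K$, and $|t_{i-1}-t_i|\le1$ for $i\ge2$. By induction the arguments remain at least 1. The gradient of block $b_m$ thus has norm $\beta K^{-1/2^d}$ throughout.

**(c)** For a balanced design of depth one, the last sum in (S6) is absent and no Lipschitz bound is needed. Hence $E_b$ is bounded and (4) holds.

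For necessity, we use unconstrained instances. An inner step multiplies $\|\nabla_bF_b\|$ by at most 2, so (4) implies $\theta^{k+1}-\theta^k\to0$.

Suppose the design is unbalanced, so that $\kappa>0$. The instance (S5) has globally Lipschitz gradients, and (4) would give $\nabla_bF_b(\theta^k)\to0$ for all $b$. This contradicts Theorem 3(b).

Suppose finally that the design is balanced of depth at least two. It contains a path $j_0\to c\to j\to b$ with $w_{cj}=0$, so $j_0\ne j$ and $b\ne c$. Write $x=\theta_c$ and $y=\theta_b$. For small $\beta>0$, take
$$f_{j_0}=\frac{\beta}{1+x^2},\qquad f_j=\beta\big(2+\cos x\sin y+\tfrac12\sin x\sin2y\big),$$
with all other terms zero, and start from $x=1$. Block $c$ responds only to $f_{j_0}$, so $x$ increases to infinity with vanishing increments. Moreover,
$$\nabla_bF_b=\beta w_{bj}A(y)\cos(x-\omega(y)),$$
where $A(y)$ and $\omega(y)$ are polar coordinates of $(\cos y,\cos2y)$.

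The arc $\{(\xi,2\xi^2-1):|\xi|\le1\}$ avoids the origin. Hence $A$ is bounded away from zero, and $\omega$ can be chosen as a continuous function of $\cos y$. In particular, $\omega$ is bounded and uniformly continuous.

If (4) held, the increments of $y$ would vanish. Along the points in (4) for block $b$, the quantity $x-\omega(y)$ would then tend to infinity with vanishing increments. Its cosine could not tend to zero, which contradicts (4). ∎
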